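# Algebraic independence in non-geometric signatures and applications to Itô price models

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the shuffle identity, level $n$ of a geometric signature in $\mathbb R^d$ adds only about $d^n/n$ algebraically independent terms. We ask how much of this redundancy survives without that identity. For non-geometric $p$-rough paths with $p\ge2$ and $d\ge2$, level $n$ adds $d^n(1-1/n+O(n^{-K}))$ independent terms, for every $K$. The same count holds for the Itô signature of one fixed process, such as Brownian motion. It suffices that the drift is square integrable and that the volatility is continuous and, with positive probability, non-degenerate at maturity. We also treat time-augmented paths. The proofs rest on a theorem about the Lie algebra obtained by adjoining the single element $x_1^2+\dots+x_d^2$ to a free Lie algebra.

## 1. Introduction

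Many path-dependent contracts, including Asian, spread and quanto options, pay a function of a few iterated integrals of the price. Signature methods use all iterated integrals as a common set of features. There are $d^n$ of them at level $n$, so one would like to know how many have to be computed.

For geometric rough paths the answer is classical. The shuffle identity expresses every signature term as a polynomial in the terms indexed by Lyndon words, and these satisfy no further relation [Re, AFS]. Only a proportion of about $1/n$ of level $n$ is needed. This is the compression achieved by the log-signature.

Financial models favour Itô integration, for which the shuffle identity fails. Benth, Harang and Straum [BHS] obtain universal approximation in this setting by using polynomials in the terms of the non-geometric signature. Their approximation class raises a question.

*How many terms of a non-geometric signature are algebraically independent?*

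The closest results we know rely on a shuffle or quasi-shuffle product. Gaines [Ga] gives algebraic bases of Lyndon words for iterated Stratonovich and Itô integrals of Brownian motion together with time. Ceylan, Kwossek and Prömel [CKP] obtain a quasi-shuffle identity for $2<p<3$ after adding the brackets as new letters. Signature varieties are studied in [AFS, Gl] for geometric paths and in [BP] for iterated sums. The linear dependences caused by the time letter are described in [BJA]. None of these works counts the relations that remain in the original alphabet once the brackets are eliminated.

### 1.1. Main ideas and contribution

Let $\nu_n$ be the number of algebraically independent terms added by level $n$ (Definition 2.3). We prove the following, with errors in the proportions that decay faster than every power of $n$.

1. For $p$-rough paths in $\mathbb R^d$ with $p\ge2$ and $d\ge2$, the proportion $\nu_n/d^n$ is $1-1/n$. Thus the free and the redundant proportions of the geometric case are interchanged. With time adjoined canonically and $d\ge1$, the proportion $\nu_n/(d+1)^n$ is $d/(d+1)-1/n$ (Theorem 4.1).

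2. Fixing a stochastic model creates almost no further relations. For $d\ge2$, the proportion $1-1/n$ holds for every Itô process with square integrable drift and continuous volatility that is non-degenerate at maturity with positive probability (Theorem 5.1).

3. With time adjoined, the answer depends on the model. Consider a scalar price which, jointly with its volatility factors, has full support. The proportion is $1/2-1/n$ if the instantaneous variance is not a polynomial in the price alone. It is $O(1/n)$ if the variance is affine in the price (Theorem 5.2).

The Brownian case carries the difficulty. There the Itô correction supplies just one non-Lie element, $c=\sum x_i^2$. We must show that the letters and $c$ generate, under brackets, nearly the whole span of the commutators.

A typical element of a Poincaré–Birkhoff–Witt (PBW) basis at level $n$ has about $\log n$ Lie factors, and each bracket with $c$ can create one factor. We first show that nearly every operator which inserts a factor between two brackets can be built from $c$. The argument counts dimensions in a bimodule and then improves its own estimate. We then show that these insertions reach nearly all the products we need.

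### 1.2. Organization of the paper

Section 2 collects the algebraic background. Section 3 proves the theorem on Lie algebras. Sections 4 and 5 apply it to rough paths and to stochastic prices, and Section 6 concludes.

### 1.3. Notation

Fix $d\ge1$ and $q\ge0$ with $\lambda:=d+q\ge2$. The *rough letters* $x_1,\dots,x_d$ span $V=\mathbb R^d$. The *smooth letters* $t_1,\dots,t_q$ span $V'$, and $E=V\oplus V'$. The time letter, when present, is $t_1$. Products and brackets of subspaces denote linear spans.

For a graded space $X$ with levels $X_n$, put
$$\delta_n(X)=\lambda^{-n}\dim X_n .$$
We call $X$ *small* if $\delta_n(X)=O(\theta^n)$ for some $\theta<1$. Finite sums and tensor products of small spaces are small. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-K})$ for every $K$. Constants $C,\kappa>0$ and $\theta<1$ do not depend on $n$ and may change from line to line.

## 2. Words, Lie algebras and independent terms

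### 2.1. Words

Let $A=T(E)$ and $A'=T(V')$ be the tensor algebras, and let $L\subset A$ be the free Lie algebra on $E$. Let $\mathfrak l$ be the ideal of $L$ generated by $V$, and $J$ the two-sided ideal of $A$ generated by $V$. Let $W$ be the span of the elements
$$[t_{j_1},[t_{j_2},\dots,[t_{j_r},x_i]\dots]],\qquad r\ge0. \tag{2.1}$$

We use two standard results [Re]. By Lazard's elimination theorem, the elements (2.1) freely generate the Lie algebra $\mathfrak l$ and its enveloping algebra $U\subset A$. Moreover,
$$A=UA'=A'U,\qquad J=WA=AW=\mathfrak lA,\qquad A=A'\oplus J .$$
By Witt's formula,
$$\delta_n(\mathfrak l)\le 1/n,\qquad \delta_n(\mathfrak l)\sim 1/n .$$
The spaces $A'$ and $W$ are small, and $\sum_n\delta_n(W)=1$. For $q=0$ we simply have $W=V$, $\mathfrak l=L$ and $U=A$.

Encode the generator (2.1) by the word $t_{j_1}\cdots t_{j_r}x_i$. The monomials of $U_n$ then correspond to the words of length $n$ that end in a rough letter.

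**Lemma 2.1.** *We have $\delta_n([U,U])=d/\lambda-1/n+O(\theta^n)$.*

*Proof.* The encoding gives $\dim U_n=d\lambda^{n-1}$. The monomials modulo rotation form a basis of $U/[U,U]$. At level $n$ they correspond to the cyclic words of length $n$ that contain a rough letter. There are $\lambda^n/n+O(\lambda^{n/2}+q^n)$ of these. ∎

The next lemma is a case of the cogrowth theorem for subideals of Bahturin and Olshanskii [BO]. We include a short proof.

**Lemma 2.2.** *If $I$ is a non-zero graded ideal of $\mathfrak l$, then $\mathfrak l/I$ is small.*

*Proof.* By PBW, $\mathfrak l/I$ embeds in $U/UIU$. Take a homogeneous $0\ne f\in I$, and let $w$ encode its lexicographically largest monomial. The quotient $U/UIU$ is spanned by the monomials that do not contain this monomial as a factor. Their encodings avoid the factor $x_1w$. If that factor has length $r$, at most $\lambda^n(1-\lambda^{-r})^{\lfloor n/r\rfloor}$ words of length $n$ avoid it. ∎

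### 2.2. Counting independent terms

Signatures are tensor series $S$ with constant term $1$. We write $\langle w,S\rangle$ for the coefficient of the word $w$.

**Definition 2.3.** For a set $\mathcal S$ of such series, $\tau_n$ is the largest number of words of length at most $n$ whose terms satisfy no non-trivial polynomial relation on $\mathcal S$. We put $\nu_n=\tau_n-\tau_{n-1}$. For a random series, we use the relations that hold almost surely.

Thus $\tau_n$ is the dimension of the Zariski closure of $\mathcal S$ truncated at level $n$. In the random case one takes the support of the truncated law. This dimension does not increase under polynomial maps. It is also the degree of growth of the Hilbert function $H(k)$, the dimension of the space of polynomials of degree at most $k$ modulo those that vanish on the set [CLO, Ch. 9].

In the tensor algebra truncated at level $n$, let $\mathfrak k$ be a Lie subalgebra of elements without constant term. Then $\exp\mathfrak k$ is a closed group, polynomially isomorphic to $\mathfrak k$.

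**Lemma 2.4.** *Let a non-empty set $\Xi$ generate $\mathfrak k$, and let $T>0$. Suppose that a set of truncated series contains every product*
$$\exp(s_1\xi_1)\cdots\exp(s_r\xi_r),\qquad \xi_j\in\Xi,\quad s_j>0,\quad \textstyle\sum_j s_j=T. \tag{2.2}$$
*Then its Zariski closure $\mathcal Z$ has dimension at least $\dim\mathfrak k-1$.*

*Proof.* The product is polynomial in the $s_j$, so it lies in $\mathcal Z$ for all real $s_j$ with sum $T$. By Chow's theorem, every element of $\exp\mathfrak k$ is such a product with unrestricted real $s_j$. Fix $\xi_0\in\Xi$. Appending one factor to correct the sum gives $\exp\mathfrak k\subset\mathcal Z\exp(\mathbb R\xi_0)$. The right side is a polynomial image of $\mathcal Z\times\mathbb R$. ∎

## 3. The Lie algebra of the Itô correction

**Theorem 3.1.** *Let $\mathfrak h\subset A$ be the Lie algebra generated by $E$ and $c=x_1^2+\dots+x_d^2$. For $N\ge2$, let $\mathfrak g\supset\mathfrak h$ be the Lie algebra generated by $E,V^{\otimes2},\dots,V^{\otimes N}$. Then both $\delta_n(\mathfrak h)$ and $\delta_n(\mathfrak g)$ equal*
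$$\frac d\lambda-\frac1n+O(n^{-\infty}).$$

### 3.1. Operators that insert one factor

Let $v(\mathfrak l)$ be an abelian copy of the $L$-module $\mathfrak l$. In the enveloping algebra of $L\ltimes v(\mathfrak l)$ we have
$$a\,v(f)-v(f)\,a=v([a,f]),\qquad a\in L,\ f\in\mathfrak l .$$
Later $a$ will act as a bracket and $v(f)$ as multiplication by $f$. Consider the graded $A$-bimodule
$$\mathcal D=A\,v(\mathfrak l)=v(\mathfrak l)\,A=A\,v(V)\,A,$$
and put
$$\rho=\sum_i x_i\,v(x_i)=\sum_i v(x_i)\,x_i,\qquad \mathcal M=\mathcal D/A\rho A,\qquad \mathcal E=J\mathcal MJ .$$
The antipode of the enveloping algebra reverses products, fixes $\rho$, and preserves $J$ and $U$. Each statement below therefore has a mirror image with left and right exchanged.

Write $f\triangleleft(a_1\cdots a_k)=[\dots[f,a_1],\dots,a_k]$, for $a_j\in L$, for the right adjoint action of $A$. Since $\mathfrak l\subset J$,
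$$v(f)\,u\equiv v(f\triangleleft u)\pmod{J\mathcal M},\qquad u\in U. \tag{3.1}$$

Our aim is to show that $\delta_n(\mathcal E)$ decays rapidly.

**Lemma 3.2.** *For each $i$,*
$$\dim v(x_i)A_n\le C\lambda^n\,\frac{\log(n+2)}{n+1}.$$

*Proof.* Put $r_n=\lambda^{-n}\dim v(x_i)A_n$. This sequence is non-increasing.

Consider the multiplication map $E\otimes\mathcal M_n\to\mathcal M_{n+1}$. Its cokernel is spanned by $v(\mathfrak l_{n+1})$. Its kernel contains $\sum_jx_j\otimes v(x_j)a$ for every $a\in A_{n-1}$, and the space of these elements projects onto $v(x_i)A_{n-1}$. Hence
$$\delta_{n+1}(\mathcal M)\le\delta_n(\mathcal M)-\lambda^{-2}r_{n-1}+\frac1{n+1}.$$
Summing gives $r_0+\dots+r_n\le C\log(n+2)$. Monotonicity finishes the proof. ∎

**Lemma 3.3.** *Let $f_1,\dots,f_r\in\mathfrak l$ be linearly independent and homogeneous of the same level. Then the quotient of $(\mathcal M/J\mathcal M)^r$ by the right submodule generated by $(v(f_1),\dots,v(f_r))$ is small.*

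*Proof.* Put $\mathbf f=(f_1,\dots,f_r)$. Two tensors of the same level commute only if they are linearly dependent. So $\mathbf f\triangleleft f_j$ has $j$-th entry zero, while its other entries remain linearly independent and of a common level.

Repeating this step, we find for each $i$ a non-zero homogeneous element of $\mathbf f\triangleleft U$ supported in the $i$-th slot. Thus $\mathbf f\triangleleft U$ contains $I_1\oplus\dots\oplus I_r$ for some non-zero graded ideals $I_i$ of $\mathfrak l$. By Lemma 2.2, $\mathfrak l^r=\mathbf f\triangleleft U+R$ with $R$ small.

By (3.1) and $A=UA'$,
$$(\mathcal M/J\mathcal M)^r=v(\mathfrak l^r)A'=v(\mathbf f)A+v(R)A' .$$
The last summand is small. ∎

**Proposition 3.4.** *The numbers $\varepsilon_n=\delta_n(\mathcal E)$ satisfy $\varepsilon_n\le C\exp(-\tfrac1{10}\log^2n)$.*

*Proof. Step 1: $\mathcal E$ has few generators on either side.* Since $J=AVA$, the map
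$$\mathcal M^d\to J\mathcal M/EJ\mathcal M,\qquad (m_i)\mapsto\sum_i x_im_i,$$
is onto. It kills $(J\mathcal M)^d$. It also kills $(v(x_1),\dots,v(x_d))A$, because $\rho=0$ in $\mathcal M$. By Lemma 3.3 its target is small. Hence $J\mathcal M=AG$ for a small graded subspace $G$.

It follows that $\mathcal E=J\mathcal MW=A\,GW$, where $GW\subset\mathcal E$ is small. Therefore $A_{n-m}\mathcal E_m$ has codimension at most $C\theta^m\lambda^n$ in $\mathcal E_n$. Combining this with its mirror image gives
$$\dim\big(\mathcal E_n/A_a\mathcal E_mA_b\big)\le C\theta^m\lambda^n\qquad\text{whenever }a+m+b=n .$$
Take $m=\lfloor\sqrt n\rfloor$ and $|a-b|\le1$, and use $\mathcal E_m\subset Av(V)A$. For large $n$ we obtain
$$\varepsilon_n\le C\theta^{\sqrt n}+d\sqrt n\,\max\ \lambda^{-n}\dim\big(A_r\,v(x_i)\,A_s\big). \tag{3.2}$$
The maximum is over $i$ and over $r,s\ge n/3$ with $r+s=n-1$.

*Step 2: a first bound.* For $e\in\mathcal M$ and finite-dimensional subspaces $X,Y\subset A$,
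$$\dim XeY\le\dim(Xe)\,\dim(eY). \tag{3.3}$$
Indeed, choose $X_0\subset X$ and $Y_0\subset Y$ of minimal dimension with $X_0e=Xe$ and $eY_0=eY$. Then $XeY=X_0eY_0$.

Now (3.2), (3.3), Lemma 3.2 and its mirror image give
$$\varepsilon_n=O(n^{-3/2}\log^2n)=o(1/n).$$

*Step 3: a two-sided relation.* Fix $x=x_i$ and a homogeneous $\alpha\in\mathfrak l$ with $[\alpha,x]\ne0$. One can take another rough letter, or $[t_1,x]$ if $d=1$.

On $U_k$, $k\ge1$, the map $\beta\mapsto\alpha v(x)\beta$ takes values in $\mathcal E$. By Step 2 its rank is $o(\lambda^k/k)$. The map $\beta\mapsto x\triangleleft\beta$ has rank asymptotic to $\lambda^{k+1}/(k+1)$, by Lemma 2.2. For large $k$ there is therefore a $\beta\in U_k$ with
$$\alpha\,v(x)\,\beta=0,\qquad x\triangleleft\beta\ne0. \tag{3.4}$$
Fix such a $\beta$.

*Step 4: improving the bound.* By (3.1) and Lemma 3.3 with $r=1$, the space $\mathcal M/(J\mathcal M+v(x)\beta A)$ is small. Put $F=\{a\in A: v(x)a\in J\mathcal M\}$. The map $a\mapsto v(x)a$ embeds $A/(\beta A+F)$ in that small space. So $A=\beta A+F+R$ with $R$ small.

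Since $A=A'+AW$, we get
$$A=\beta A+Q,\qquad Q=FW+RW+A' .$$
Here $v(x)FW\subset\mathcal E$, and $RW+A'$ is small. Thus
$$\dim v(x)Q_s\le C\lambda^s(\varepsilon_{s+1}+\theta^s).$$
The mirror argument, using $[\alpha,x]\neq0$, gives $A=A\alpha+Q'$ with
$$\dim Q'_rv(x)\le C\lambda^r(\varepsilon_{r+1}+\theta^r).$$
By (3.4),
$$A_rv(x)A_s=Q'_rv(x)A_s+A_rv(x)Q_s .$$
Apply (3.3) and Lemma 3.2 to both summands, and insert the result in (3.2). Since $Cn^{-1/2}\log n\le n^{-1/3}$ for large $n$,
$$\varepsilon_n\le C\theta^{\sqrt n}+n^{-1/3}\max_{n/3\le j\le2n/3}\varepsilon_j .$$

The function $\phi(n)=\exp(-\frac1{10}\log^2n)$ satisfies $\phi(n/3)\le n^{1/4}\phi(n)$ and $\theta^{\sqrt n}=o(\phi(n))$. The bound $\varepsilon_n\le C\phi(n)$ follows by induction. ∎

### 3.2. Products of Lie elements

Let $\mathcal P=\bigoplus_k\mathcal P^k$ be the symmetric algebra of $\mathfrak l$. The superscript counts factors, and a subscript still denotes the level. Let $a\in L$ act on $\mathcal P$ by the derivation extending $\operatorname{ad}a$, and let $v(f)$ act as multiplication by $f$. This is a representation of $L\ltimes v(\mathfrak l)$. We denote the resulting actions of $A$ and $\mathcal D$ by a dot.

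Let $I\subset\mathfrak l$ be a graded ideal of $L$, and put $I'=[I,I]$. Define
$$\mathcal G^1=\mathfrak l,\quad \mathcal G^{k+1}=v(\mathfrak l)\,I\cdot\mathcal G^k,\qquad\qquad \mathfrak l^{(1)}=\mathfrak l,\quad \mathfrak l^{(k+1)}=[I',\mathfrak l^{(k)}].$$
The spaces $\mathcal G^k\subset\mathcal P^k$ are $A$-submodules. The $\mathfrak l^{(k)}$ form a decreasing sequence of ideals of $L$. The next lemma says that one sufficiently deep factor lets us insert all the others.

**Lemma 3.5.** *If $f_1\in\mathfrak l^{(k)}$ and $f_2,\dots,f_k\in\mathfrak l$, then $f_1\cdots f_k\in\mathcal G^k$.*

*Proof.* The cases $k=1,2$ are immediate. Let $k\ge3$ and assume the claim for $k-1$.

Take a linear form on $\mathcal P^k$ that vanishes on $\mathcal G^k$, and let $\varphi$ be its pullback to $\mathfrak l^{(k-1)}\otimes\mathfrak l^{\otimes(k-1)}$. On this space let $D_j(a)$ be $\operatorname{ad}a$ acting on the $j$-th factor, and put $D(a)=\sum_jD_j(a)$.

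For $j\ge2$, the product with the $j$-th factor omitted lies in $\mathcal G^{k-1}$. The definition of $\mathcal G^k$ therefore gives
$$\varphi D_j(a)=\varphi D(a),\qquad a\in I,\ j\ge2. \tag{3.5}$$
For $a,b\in I$ it follows that
$$\varphi D_2(a)D_2(b)=\varphi D_3(a)D_2(b)=\varphi D_2(b)D_3(a)=\varphi D_3(b)D_3(a).$$
Hence $\varphi D_2([a,b])=-\varphi D_3([a,b])$. By (3.5) we also have $\varphi D_2([a,b])=\varphi D_3([a,b])$, so both vanish.

Thus, for $a\in I'$, (3.5) gives $\varphi D(a)=\varphi D_j(a)=0$ for all $j\ge2$. Subtracting, $\varphi D_1(a)=0$. So $\varphi$ vanishes on $\mathfrak l^{(k)}\otimes\mathfrak l^{\otimes(k-1)}$. ∎

### 3.3. Proof of Theorem 3.1

*Upper bound.* Let $Q$ be the smallest subspace that contains $V\oplus\dots\oplus V^{\otimes N}$ and is stable under $\operatorname{ad}V'$. It is small and lies in $U$. The space $(L\cap A')+Q+[U,U]$ is a Lie algebra containing the generators of $\mathfrak g$. Lemma 2.1 gives the upper bound for $\mathfrak g$, and hence for $\mathfrak h$.

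*Reduction of the lower bound.* Filter $U$ by the number of factors from $\mathfrak l$. By PBW the associated graded algebra is $\mathcal P$. Let $\mathfrak p\subset\mathcal P$ be the associated graded space of $\mathfrak h\cap U$. It contains $\mathfrak l$, it is an $A$-submodule, and $\dim\mathfrak p_n\le\dim\mathfrak h_n$.

If $z\in U$ has symbol $\bar z\in\mathcal P^k$, then
$$[c,z]=\sum_i\big(x_i[x_i,z]+[x_i,z]x_i\big)$$
has symbol $2\rho\cdot\bar z\in\mathcal P^{k+1}$. So $\rho\cdot\mathfrak p\subset\mathfrak p$, and the action of $\mathcal D$ induces a map
$$\mathcal M\otimes\mathfrak p\longrightarrow\mathcal P/\mathfrak p. \tag{3.6}$$

Symmetrization $\mathcal P\to U$ is an isomorphism of $L$-modules. It carries $W\cdot\mathcal P$ onto $[W,U]$, which equals $[U,U]$ because $W$ generates $U$. By Lemma 2.1, it remains to prove
$$\delta_n\big((W\cdot\mathcal P+\mathfrak p)/\mathfrak p\big)=O(n^{-\infty}). \tag{3.7}$$

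Fix a large $n$ and choose
$$m=\lfloor n^{1/6}\rfloor,\qquad k_0=\lceil\log^{3/2}n\rceil,\qquad I=[\mathfrak l_{\ge m},\mathfrak l_{\ge m}],\qquad \mathcal G=\bigoplus_{1\le k\le k_0}\mathcal G^k .$$
For a graded space $X$, put $\|X\|=\sum_{j\le n}\delta_j(X)$. This quantity is submultiplicative under tensor products. We have $\delta_j(\mathcal P)\le1$ and
$$\|W\|\le1,\qquad \|\mathfrak l\|\le1+\log n,\qquad \|\mathcal P\|\le n+1 .$$

*Step 1: products with many factors are rare.* Since $3/2<\lambda$,
$$\sum_k(3/2)^k\|\mathcal P^k\|\le\prod_{i=1}^n\big(1-\tfrac32\lambda^{-i}\big)^{-\lambda^i/i}\le Cn^{3/2}.$$
Hence $\sum_{k>k_0}\|\mathcal P^k\|=O(n^{-\infty})$.

*Step 2: nearly all long Lie elements lie in $\mathfrak l^{(k_0)}$.* The space $I'_{4m}$ contains $[[\mathfrak l_m,\mathfrak l_m],[\mathfrak l_m,\mathfrak l_m]]$. Inside $A_{4m}=A_m^{\otimes4}$ this is a copy of $\Lambda^2\Lambda^2\mathfrak l_m$. So $\delta_{4m}(I')\ge\kappa m^{-4}$.

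Let $\Sigma=I'A=AI'A$. Cutting a tensor of level $s$ into blocks of length $4m$ gives
$$\delta_s(A/\Sigma)\le(1-\kappa m^{-4})^{\lfloor s/4m\rfloor}.$$
Let $j\ge n/(2k_0)$ and $s=\lfloor(j-1)/k_0\rfloor$. Cutting off $k_0$ blocks of length $s$ gives
$$\delta_{j-1}(A/\Sigma^{k_0})\le k_0\,\delta_s(A/\Sigma)\le k_0\exp\big(-\kappa n/(k_0^2m^5)\big).$$
The adjoint action $A_{j-1}\otimes V\to\mathfrak l_j$ is onto, and it sends $\Sigma^{k_0}\otimes V$ into $\mathfrak l^{(k_0)}$. For large $n$ we conclude that
$$\delta_j(\mathfrak l/\mathfrak l^{(k_0)})\le\exp(-n^{1/7}),\qquad j\ge n/(2k_0). \tag{3.8}$$

*Step 3: $W\cdot\mathcal G$ nearly fills $W\cdot\mathcal P$.* Let $n/2\le j\le n$. A monomial of level $j$ with at most $k_0$ homogeneous factors has a factor of some level $i\ge n/(2k_0)$. By Lemma 3.5, modulo $\mathcal G$ we may take this factor in a fixed complement of $\mathfrak l^{(k_0)}_i$ in $\mathfrak l_i$.

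By (3.8), these monomials contribute at most $n\exp(-n^{1/7})$ to $\delta_j(\mathcal P/\mathcal G)$. Together with Step 1, this gives $\delta_j(\mathcal P/\mathcal G)=O(n^{-\infty})$ uniformly for $n/2\le j\le n$. Since $W$ is small,
$$\delta_n(W\cdot\mathcal P/W\cdot\mathcal G)\le\sum_i\delta_i(W)\,\delta_{n-i}(\mathcal P/\mathcal G)=O(n^{-\infty}). \tag{3.9}$$

*Step 4: $W\cdot\mathcal G$ nearly lies in $\mathfrak p$.* Put
$$\mathcal Y^k=W\cdot\mathcal G^k=J\cdot\mathcal G^k,\qquad b_k=\|(\mathcal Y^k+\mathfrak p)/\mathfrak p\| .$$
Then $b_1=0$. Since $I\subset\mathfrak l_{\ge m}J$ in $A$,
$$\mathcal Y^{k+1}\subset W\,v(\mathfrak l)\,\mathfrak l_{\ge m}\cdot\mathcal Y^k .$$
Write $\mathcal Y^k=(\mathcal Y^k\cap\mathfrak p)\oplus R$ with $R$ graded, so that $\|R\|=b_k$. The part coming from $R$ contributes at most $(1+\log n)^2b_k$ to $b_{k+1}$. Modulo $\mathfrak p$, the other part lies in the image of $\mathcal E_{\ge m}\otimes\mathfrak p$ under (3.6). Proposition 3.4 yields
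$$b_{k+1}\le(1+\log n)^2b_k+Cn^2\exp(-\tfrac1{10}\log^2m).$$
Therefore
$$\sum_{k\le k_0}b_k\le Ck_0^2\,(1+\log n)^{2k_0}\,n^2\exp(-\tfrac1{10}\log^2m)=O(n^{-\infty}),$$
because $k_0\log\log n=o(\log^2n)$. With (3.9), this proves (3.7) and the theorem. ∎

## 4. Polynomial relations on non-geometric rough paths

Let $p\ge2$ and $N=\lfloor p\rfloor$. As in [BHS], a $p$-rough path in $V$ is a continuous multiplicative functional of degree $N$ with finite $p$-variation. No shuffle identity is imposed. By Lyons' theorem [LCL] it has a unique multiplicative extension $\mathbf X$ to all levels with finite $p$-variation. Level $j$ of $\mathbf X_{s,t}$ is $O(\omega(s,t)^{j/p})$ for some control $\omega$.

Let $\gamma:[0,T]\to V'$ be continuous and of bounded variation, with first coordinate equal to time if $q\ge1$. Define the augmented signature, level by level, through
$$\hat{\mathbf X}_{s,t}=\mathbf X_{s,t}+\int_s^t\hat{\mathbf X}_{s,r}\,d\gamma_r\,\mathbf X_{r,t}. \tag{4.1}$$
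Splitting the iterated integrals at an intermediate time gives Chen's relation for $\hat{\mathbf X}$. For $q=0$ we have $\hat{\mathbf X}=\mathbf X$. For $q=1$ we obtain the canonical time augmentation, which for $p<3$ is the one constructed in [BHS, Section 2].

**Theorem 4.1.** *Let $p\ge2$, $d\ge1$ and $d+q\ge2$. For the set of all signatures $\hat{\mathbf X}_{0,T}$ in (4.1),*
$$\nu_n=(d+q)^n\Big(\frac d{d+q}-\frac1n+O(n^{-\infty})\Big).$$

*Proof.* Truncate at level $n$. We show that
$$\dim\mathfrak g_{\le n}-1\le\tau_n\le\dim\mathfrak g_{\le n}.$$
The result then follows from Theorem 3.1 by taking differences.

Let $\ell_{s,t}$ be the part of $\log\mathbf X_{s,t}$ in levels at most $N$, and let $|\gamma|_{s,t}$ be the variation of $\gamma$ on $[s,t]$. Uniformly as $t-s\to0$,
$$\exp(\gamma_t-\gamma_s)\exp(\ell_{s,t})=\hat{\mathbf X}_{s,t}+O\big(\omega(s,t)^{(N+1)/p}\big)+o(|\gamma|_{s,t}).$$
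The sum of these errors over a partition tends to zero with the mesh. Since $\hat{\mathbf X}$ is bounded and multiplicative, the products of the left sides converge to $\hat{\mathbf X}_{0,T}$. They lie in the closed group $\exp\mathfrak g_{\le n}$. This gives the upper bound.

For $\xi\in V\oplus\dots\oplus V^{\otimes N}$, level $j$ of $\mathbf X_{s,t}=\exp((t-s)\xi)$ is $O(|t-s|^{j/N})$. So this is the signature of a $p$-rough path. If $\gamma$ has constant velocity $\eta$, then (4.1) gives $\hat{\mathbf X}_{s,t}=\exp((t-s)(\xi+\eta))$. The admissible elements $\xi+\eta$ generate $\mathfrak g$. Concatenating such paths and applying Lemma 2.4 gives the lower bound. ∎

**Remark 4.2.** The count also measures the size of a generating set for the polynomial features. At each level $j$, choose $\dim\mathfrak g_j$ words that form a basis of the dual of $\mathfrak g_j$. The difference $\langle w,\log S\rangle-\langle w,S\rangle$ is a polynomial in terms of lower level. By induction, every signature term is a polynomial in the chosen ones. Conversely, fewer than $\tau_n$ linear functionals of the signature cannot generate polynomially all the terms up to level $n$.

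**Example 4.3.** Let $q=0$ and $n>N$. Then $\mathfrak g_n\subset[A,A]$. A sum over the rotations of a word annihilates commutators; these sums are the conjugation invariants studied in [DPR]. Thus, for each word $w$ of length $n$,
$$\sum_{w'\text{ a rotation of }w}\langle w',\log\mathbf X_{0,T}\rangle=0. \tag{4.2}$$
For $p<3$ and $w=111$, writing $S=\mathbf X_{0,T}$, this reads
$$\langle111,S\rangle=\langle1,S\rangle\langle11,S\rangle-\tfrac13\langle1,S\rangle^3 .$$
Theorem 4.1 says that the relations (4.2) account for all the redundancy at level $n$, apart from $d^n\,O(n^{-\infty})$ terms.

Other relations do exist. For $n>2N$, every Lie monomial in $\mathfrak g_n$ involves at least three generators, so its PBW degree is at most $n-2$. The commutator $[x_1^{n-1},x_2]$ has PBW degree $n-1$ and is therefore not in $\mathfrak g$.

## 5. Stochastic market prices

A fixed model explores only part of the space of rough paths. The bracket of Brownian motion, for instance, is deterministic. Without the time letter, this makes almost no difference.

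### 5.1. The Itô signature of a price process

Let $B$ be a multidimensional Brownian motion for a filtration $(\mathcal F_t)$, and let
$$dY_t=\mu_t\,dt+\sigma_t\,dB_t$$
in $\mathbb R^d$. The Itô signature solves $dS_{s,t}=S_{s,t}\,dY_t$ with $S_{s,s}=1$.

**Theorem 5.1.** *Let $d\ge2$. Suppose that $\mu$ is progressively measurable with $\int_0^T|\mu_t|^2dt<\infty$ almost surely. Suppose that $\sigma$ is adapted and continuous on $[0,T]$, and that $\sigma_T\sigma_T^\top$ is invertible with positive probability. Then, for $S_{0,T}$,*
$$\nu_n=d^n\Big(1-\frac1n+O(n^{-\infty})\Big).$$

*Proof.* Take $q=0$ and $N=2$, and truncate at level $n$. By Theorem 3.1 it suffices to prove
$$\dim\mathfrak h_{\le n}-1\le\tau_n\le\dim\mathfrak g_{\le n}.$$

In Stratonovich form, $dS=S\circ(dY-\frac12d[Y])$, and the driver takes values in $V\oplus V^{\otimes2}$. The solution stays in $\exp\mathfrak g_{\le n}$, which gives the upper bound.

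First let $Y$ be a standard Brownian motion, so that $dS=S\circ(dY-\frac12c\,dt)$. By the Stroock–Varadhan support theorem (see [FV]), the support of $S_{0,T}$ contains the solutions driven by piecewise linear paths. These are the products (2.2) with $\Xi=\{y-\frac12c:y\in V\}$. This set generates $\mathfrak h$, so Lemma 2.4 gives the lower bound.

For general $Y$ we rescale near maturity. Let $S^\epsilon$ be the Itô signature of
$$Y^\epsilon_u=\epsilon^{-1/2}\big(Y_{T-\epsilon+\epsilon u}-Y_{T-\epsilon}\big),\qquad 0\le u\le1 .$$
Define $B^\epsilon$ in the same way, and let $\tilde S^\epsilon$ be the Itô signature of $\sigma_{T-\epsilon}B^\epsilon$.

The drift of $Y^\epsilon$ has variation at most $(\int_{T-\epsilon}^T|\mu_t|^2dt)^{1/2}$, which tends to zero. The quadratic variation of $Y^\epsilon-\sigma_{T-\epsilon}B^\epsilon$ tends to zero by continuity of $\sigma$. Continuity of Itô integrals in probability, applied level by level, gives $S^\epsilon-\tilde S^\epsilon\to0$ in probability. Along some sequence $\epsilon\to0$, therefore,
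$$\mathbb E\big[\,1\wedge|S^\epsilon-\tilde S^\epsilon|\ \big|\ \mathcal F_{T-\epsilon}\big]\to0\quad\text{almost surely}.$$
The process $B^\epsilon$ is independent of $\mathcal F_{T-\epsilon}$. So for almost every outcome $\varpi$, the conditional law $\Pi^\epsilon_\varpi$ of $S^\epsilon$ given $\mathcal F_{T-\epsilon}$ converges weakly to a law $\Pi_\varpi$. This limit is the law of the Itô signature on $[0,1]$ of a Brownian motion with constant covariance $\sigma_T\sigma_T^\top(\varpi)$.

Fix $k$, and let $\mathcal I$ be the space of polynomials of degree at most $k$ that vanish almost surely at $S_{0,T}$. By Chen's relation, $S_{0,T}=\Phi^\epsilon(S^\epsilon)$. Here $\Phi^\epsilon$ dilates by $\sqrt\epsilon$ and then multiplies on the left by $S_{0,T-\epsilon}$. It is an invertible affine map and is $\mathcal F_{T-\epsilon}$-measurable. For almost every $\varpi$, and all $\epsilon$ in the sequence, the space $\mathcal I\circ\Phi^\epsilon_\varpi$ has dimension $\dim\mathcal I$ and vanishes $\Pi^\epsilon_\varpi$-almost everywhere.

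Choose such a $\varpi$ with $\sigma_T\sigma_T^\top(\varpi)$ invertible. By compactness of the Grassmannian, a subsequence of these spaces converges to a space of the same dimension. If $P_\epsilon\to P$ along it, then
$$\int1\wedge|P|\,d\Pi_\varpi=\lim\int1\wedge|P_\epsilon|\,d\Pi^\epsilon_\varpi=0 .$$
So the limit space vanishes $\Pi_\varpi$-almost everywhere.

The law $\Pi_\varpi$ is an invertible linear image of the law for standard Brownian motion. Hence the Hilbert function $H(k)$ for $Y$ is at least the Brownian one, for every $k$. Comparing degrees of growth gives the lower bound. ∎

### 5.2. Time-augmented prices and the role of volatility

Now take $d=q=1$, and write $x=x_1$. Let $Y$ be a real continuous semimartingale, and let $Z$ be a continuous process of volatility factors, possibly absent. Assume the following.

- The pair $(Y,Z)$ takes values in a connected open subset $O$ of a Euclidean space and starts at a fixed point $(y_0,z_0)$.
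- Every continuous path in $O$ starting at $(y_0,z_0)$ lies in the support of the law of $(Y,Z)$, for the uniform topology.
- We have $d[Y]_t=a(Y_t,Z_t)\,dt$ for a continuous function $a$ on $O$.

Let $\hat S$ be the Itô signature of $(t,Y_t)$. The factors $Z$ are not letters of this signature.

**Theorem 5.2.** *Under these assumptions, the following hold for $\hat S_{0,T}$.*

1. *If $a$ is not a polynomial in $y$ alone, then $\nu_n=2^n\big(\frac12-\frac1n+O(n^{-\infty})\big)$.*
2. *If $a$ is an affine function of $y$ alone, then $\nu_n\le\tau_n=O(2^n/n)$.*

*Proof.* Truncate at level $n\ge2$ and put $R_t=\hat S_{0,t}\exp(-(Y_t-y_0)x)$. This is the Doss–Sussmann transformation. The Stratonovich chain rule gives the ordinary differential equation
$$\dot R_t=R_t\,\xi(Y_t,Z_t),\qquad \xi(y,z)=e^{(y-y_0)\operatorname{ad}x}\,t_1-\tfrac12a(y,z)\,x^2 .$$
Let $\mathfrak k$ be the Lie algebra generated by $\Xi=\xi(O)$. Then $\hat S_{0,T}\in\exp(\mathfrak k)\exp(\mathbb Rx)$.

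The value $R_T$ depends continuously on the path $(Y,Z)$. Since $O$ is connected, every $O$-valued step function is an almost everywhere limit of continuous paths that start at $(y_0,z_0)$ and stay in one compact subset of $O$. So the support of $R_T$ contains all the products (2.2). Also, $R_T$ is a polynomial in $\hat S_{0,T}$. With Lemma 2.4 we obtain
$$\dim\mathfrak k-1\le\tau_n\le\dim\mathfrak k+1 .$$

In case 1, let $\varphi$ be a linear form that vanishes on $\Xi$. Then $\varphi(x^2)\,a(y,z)$ is a polynomial in $y$, which forces $\varphi(x^2)=0$. It follows that $\varphi((\operatorname{ad}x)^jt_1)=0$ for all $j$. Hence $\mathfrak k$ is generated by $x^2$ and the elements $(\operatorname{ad}x)^jt_1$. It is stable under $\operatorname{ad}x$, so $\mathfrak k+\mathbb Rx=\mathfrak h_{\le n}$. Now apply Theorem 3.1.

In case 2, $\mathfrak k$ is generated by
$$\xi_j=(\operatorname{ad}x)^jt_1-\tfrac12a^{(j)}(y_0)\,x^2,\qquad j\ge0 .$$
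Since $a$ is affine, $\xi_j$ has no terms below level $j+1$. So $\mathfrak k$ is a quotient of the free Lie algebra on generators of weights $1,2,3,\dots$, truncated at weight $n$. By Lazard's theorem that free Lie algebra is isomorphic to $\mathfrak l$. Hence $\dim\mathfrak k\le\sum_{j\le n}2^j/j=O(2^n/n)$. ∎

**Example 5.3.** An Ornstein–Uhlenbeck spot price has constant variance. Its time-augmented Itô signature keeps the compression of the geometric case.

For the Heston log-price, with the Feller condition and correlation in $(-1,1)$, we have $O=\mathbb R\times(0,\infty)$ and $a(y,z)=z$. The model is elliptic in $O$, so the support assumption holds. Asymptotically, half of the terms at each level are independent.

## 6. Conclusion

The redundancy that makes the log-signature economical almost disappears with the shuffle identity. In dimension $d\ge2$ and without the time letter, the proportion of independent terms at level $n$ rises from about $1/n$ to about $1-1/n$, even for Brownian motion. With time adjoined, a scalar model can keep the geometric economy, as it does for affine variance. Under the support assumption of Theorem 5.2, it loses that economy as soon as the variance depends on a further factor.

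The results are asymptotic, and we have not made their constants explicit. The exact number of relations beyond (4.2) is not determined here. Theorem 5.2 also leaves open polynomial variances of degree at least two, which include the time-augmented Black–Scholes price.
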